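# Heterogeneous Data Slows Distributed Heavy-Ball to $\kappa^{2/3}$ but Leaves Momentum Tracking at $\sqrt{\kappa}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-ball momentum can be added to Gradient Tracking in two natural ways. Momentum Tracking applies it to the local gradients, and the distributed heavy-ball method (ABm) applies it to the model parameters. Both are regarded as independent of data heterogeneity because their known upper bounds contain no heterogeneity term. We ask whether their actual rates have this property, and we find that the answers differ. On convex quadratic problems, Momentum Tracking has exactly the same stability region for heterogeneous and homogeneous data. Its two worst-case rates also agree up to an absolute constant, for every momentum coefficient $\beta\in[0,1)$ and every step size up to $1/(4L)$. By contrast, for every step size, heterogeneous data makes ABm diverge when $\beta$ is close to one. After optimal tuning on a fixed network, both methods need $\Theta(\sqrt\kappa)$ rounds per constant-factor error reduction on homogeneous data, where $\kappa$ is the condition number. On heterogeneous data, Momentum Tracking keeps this rate, whereas ABm needs $\Theta(\kappa^{2/3})$ rounds, as does every method strictly between the two. Finally, we extend the rate of Momentum Tracking to non-quadratic convex objectives with stochastic gradients.

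## 1 Introduction

In decentralized learning, nodes train a common model by exchanging parameters with their neighbors, and the training data stays where it was collected (Lian et al., 2017). The local objective functions can therefore be very different from one another. A central goal is to design methods that this data heterogeneity does not slow down.

Momentum makes this goal harder. On a quadratic with condition number $\kappa$, it reduces the number of iterations from order $\kappa$ to order $\sqrt\kappa$ (Polyak, 1964). However, it also amplifies the disagreement between nodes (Lin et al., 2021; Yuan et al., 2021).

Takezawa et al. (2023) addressed this problem with Momentum Tracking. They proved a non-convex stochastic bound that contains no heterogeneity term and holds for every $\beta\in[0,1)$. They also compared their method with ABm (Xin & Khan, 2020), an earlier combination of tracking and momentum. They classified both as independent of heterogeneity and observed nearly equal accuracy, so the difference between the update rules appeared to be minor.

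However, an upper bound without a heterogeneity term leaves open whether heterogeneous data is slower than homogeneous data. The bound may simply be pessimistic for homogeneous data. In fact, the analysis of Momentum Tracking needs a step size of at most order $(1-\beta)^2p^2/L$, where $p$ is the spectral gap and $L$ is the smoothness constant. The analysis of ABm needs a sufficiently small $\beta$. Neither reaches the parameters at which momentum accelerates.

In this work, we ask: **does heterogeneous data actually cost these methods more rounds than homogeneous data?** We answer by proving matching upper and lower bounds, summarized in Table 1. For Momentum Tracking, homogeneous data is already the worst case, up to an absolute constant. For ABm, heterogeneity changes the exponent of $\kappa$. To the best of our knowledge, this is the first separation between the two placements of momentum, and the first tight accelerated rate for Momentum Tracking.

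**Table 1:** Time constants after optimal tuning, for convex quadratics on a fixed network. The parameter $\delta\in[0,L]$ bounds the difference between the local and global Hessians. The last column shows whether one step size works for all $\beta\in[0,1)$ on strongly heterogeneous data.

| | $\delta=0$ | General $\delta$ | $\delta=L$ | All $\beta$ |
|---|---|---|---|---|
| ABm (Theorem 2) | $\Theta(\sqrt\kappa)$ | $\Theta(\sqrt\kappa+(\delta/\mu)^{2/3})$ | $\Theta(\kappa^{2/3})$ | No |
| Momentum Tracking (Theorem 1) | $\Theta(\sqrt\kappa)$ | $\Theta(\sqrt\kappa)$ | $\Theta(\sqrt\kappa)$ | Yes |

## 2 Preliminaries and Related Work

### 2.1 Decentralized Learning

There are $N\ge2$ nodes, which minimize $f=\frac1N\sum_i f_i$ over $\mathbb R^d$ and communicate through a mixing matrix $W$. We stack the local models $x_i$ as the rows of $X\in\mathbb R^{N\times d}$. The matrix $G^r$ collects the local gradients at round $r$.

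Heterogeneity is often measured by the differences $\nabla f_i-\nabla f$. Tracking cancels the constant part of these differences. What remains is the dissimilarity of the Hessians, a standard measure in distributed optimization (Arjevani & Shamir, 2015; Karimireddy et al., 2020).

### 2.2 Momentum

Momentum Tracking, with step size $\eta>0$ and $\sum_i c_i^0=0$, is

$$
\begin{aligned}
U^{r+1}&=\beta U^r+G^r,\\
X^{r+1}&=WX^r-\eta(U^{r+1}-C^r),\\
C^{r+1}&=W(C^r-U^{r+1})+U^{r+1}.
\end{aligned}\tag{1}
$$

Huang et al. (2024) combined a similar scheme with Chebyshev acceleration to shorten its stochastic transient time. Xin & Khan (2020) proved linear convergence of ABm for small parameters and reported acceleration numerically.

Nesterov-type methods are better understood. When every $f_i$ is strongly convex, Li & Lin (2021) obtained the time constant $O(\sqrt\kappa/p^{3/2})$ for single-loop accelerated tracking, and Song et al. (2021) obtained $O(\sqrt\kappa/p)$ using snapshots. With Chebyshev-type mixing, the optimal $O(\sqrt{\kappa/p})$ is attainable (Kovalev et al., 2020; Song et al., 2021). These analyses do not cover heavy-ball momentum, which cannot accelerate on all smooth strongly convex functions even on one machine (Goujaud et al., 2023). Quadratics are therefore the natural class on which to study its acceleration.

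### 2.3 Gradient Tracking

Gradient Tracking (Di Lorenzo & Scutari, 2016; Nedić et al., 2017) is the case $\beta=0$. Its dependence on the network was sharpened by Alghunaim et al. (2021) and Koloskova et al. (2021), and Tian et al. (2026) computed exact worst-case rates. Wang et al. (2026) studied quadratics with unequal curvatures as perturbations of the homogeneous case. Network-independent step sizes are also known for related methods (Li et al., 2019). All of these results concern methods without momentum.

## 3 Main Results

### 3.1 Setup

**Assumption 1.** $W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge0$. We set $p=1-\lambda_2$.

**Assumption 2.** Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex with minimizer $x^\star$. We set $\kappa=L/\mu$.

The condition $\lambda_N\ge0$ can be enforced by using $(I+W)/2$. The local functions need not be strongly convex, so a node may have no information about most directions.

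For $\delta\in[0,L]$, let $\mathcal Q(\delta)$ be the class of quadratic problems, in any dimension, that satisfy Assumption 2 and $\|\nabla^2f_i-\nabla^2f\|\le\delta$ for all $i$. The class $\mathcal Q(L)$ has no restriction on heterogeneity. Linear terms do not affect the rates below, so $\mathcal Q(0)$ has the same rate as the class with identical $f_i$.

### 3.2 Two Placements of Momentum

For $\theta\in[0,1]$, let $W_\theta=(1-\theta)W+\theta I$ and consider

$$
\begin{aligned}
X^{r+1}&=WX^r-\eta Y^r+\beta(X^r-W_\theta X^{r-1}),\\
Y^{r+1}&=WY^r+G^{r+1}-G^r,
\end{aligned}\tag{2}
$$

where the rows of $Y^0$ and $G^0$ have the same average. The case $\theta=1$ is ABm with mixing matrix $W$ and parameters shared by all nodes. The case $\theta=0$ is Momentum Tracking (Lemma 1). Thus, the two methods differ only in whether $X^{r-1}$ is mixed in the momentum term.

On a quadratic problem with full gradients, the error in Eq. (2) evolves linearly. Let $\varrho$ be the spectral radius of this map on the states satisfying the constraint on the average of $Y$. We define the worst-case **time constant**

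$$
T_\theta(\delta;\eta,\beta)=\sup_{\mathcal Q(\delta)}\frac1{1-\varrho},
$$

with the value $\infty$ if some problem has $\varrho\ge1$. Up to constants, it is the asymptotic number of rounds needed to halve the error.

### 3.3 Convergence Analysis

The rate of Momentum Tracking is governed by

$$
\tau=\frac1{1-\beta}+\frac{1-\beta}{\eta\mu}+\frac{\eta L}{(1-\beta)p^2}.\tag{3}
$$

All proofs are in the Appendix.

**Theorem 1 (Momentum Tracking).** *Suppose that Assumption 1 holds. There is an absolute constant $C$ such that the following hold for every $\delta\in[0,L]$.*

*(a) For every $\beta\in[0,1)$, we have $\varrho<1$ on all of $\mathcal Q(\delta)$ if and only if*
$$\eta L<\tfrac12(1+\beta)(1+\lambda_N)^2.$$

*(b) For every $\beta\in[0,1)$ and $\eta\le1/(4L)$,*
$$\tau/5\le T_0(0;\eta,\beta)\le T_0(\delta;\eta,\beta)\le C\tau.$$
*The first inequality holds for all $\eta>0$.*

*(c) With absolute constants, $\inf_{\eta,\beta}T_0(\delta;\eta,\beta)=\Theta(\sqrt\kappa/p)$. This order is attained by $\eta=p^2/(4L)$ and $\beta=1-\sqrt{\eta\mu}$.*

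**Theorem 2 (ABm and intermediate methods).** *Fix $W$ satisfying Assumption 1 and $\theta\in(0,1]$. The following hold with positive constants that depend only on $W$ and $\theta$.*

*(a) If $C\mu\le\delta\le L$ and $1-\beta\le c\,\eta^2\delta^2$, then $\varrho>1$ for a one-dimensional problem in $\mathcal Q(\delta)$ in which every $f_i$ is $\mu$-strongly convex.*

*(b) For every $\delta\in[0,L]$,*
$$
\inf_{\eta>0,\ \beta\in[0,1)}T_\theta(\delta;\eta,\beta)=\Theta\!\left(\sqrt\kappa+(\delta/\mu)^{2/3}\right).
$$

Hence, Momentum Tracking is the only member of the family (2) whose tuned rate is independent of heterogeneity.

Next, we consider non-quadratic functions and stochastic gradients. We let Eq. (1) evaluate its gradients at $X^r+\nu(X^r-X^{r-1})$, with $X^{-1}=X^0$. The choice $\nu=0$ is the original method, and $\nu=\beta$ adds the look-ahead of Nesterov (1983).

**Assumption 3.** Given the past, the stochastic gradients are unbiased, independent across nodes, and have variance at most $\sigma^2$.

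**Theorem 3.** *Suppose that Assumptions 1–3 hold. Let $x_i^0=x^0$, and let $u_i^0=c_i^0$ be chosen before round $0$ with $\sum_ic_i^0=0$. For any $\beta\in[0,1)$, suppose that either*

- *$\nu=0$ and $\eta\le(1-\beta)/(16L)$, or*
- *$\nu=\beta$ and $\eta\le1/(8L)$.*

*Let $\gamma=\eta/(1-\beta)$. Then, for an absolute constant $C$ and every $R\ge1$,*
$$
\frac1N\sum_i\mathbb E\|x_i^R-x^\star\|^2\le CM_0e^{-R/(C\tau)}+C\tau\gamma^2\sigma^2\left(\frac1N+\frac{\eta L}{p(1-\beta+p)^2}\right),
$$
*where*
$$
M_0=\|x^0-x^\star\|^2+\frac{\gamma\,(f(x^0)-f(x^\star))}{1-\beta}+\frac{\gamma^2}{p^2N}\sum_i\mathbb E\|(1-\beta)c_i^0-\nabla f_i(x^\star)\|^2 .
$$

**Remark 1.** With the initialization of Takezawa et al. (2023), computed from a separate sample, the last term of $M_0$ is at most $\gamma^2(L^2\|x^0-x^\star\|^2+\sigma^2)/p^2$. The whole bound is then free of heterogeneity.

**Remark 2.** The spectral radius accounts for all initial states. If identical nodes start in identical states and see no noise, they never disagree, and the network plays no role. The lower bound $\tau/5$ is nevertheless attained from an initialization allowed in Theorem 3, for both values of $\nu$ (Sec. B.3). The time constant in Theorem 3 is therefore tight.

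### 3.4 Discussion

**Comparison with the original analysis:** For convex local functions, our admissible step sizes do not depend on the network. On quadratics, or with the look-ahead, they do not depend on $\beta$ either. Momentum also has a provable benefit. On a fixed network, $\beta=0$ gives a time constant $\Omega(\kappa)$ by Theorem 1(a) and (b), whereas the tuned method gives $\Theta(\sqrt\kappa)$. Our results do not cover the non-convex objectives treated by Takezawa et al. (2023).

**Comparison with ABm:** Heavy-ball momentum accelerates by keeping the friction $1-\beta$ as small as $\kappa^{-1/2}$. In ABm, the disagreement caused by unequal Hessians feeds back into the average model and can remove friction of order $\eta^2\delta^2$. This loss dominates once $\delta\gg L\kappa^{-1/4}$, so a small relative heterogeneity suffices on ill-conditioned problems. In Momentum Tracking, all terms in the corresponding equation are dissipative (Eq. (6)).

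Theorem 2 compares exponents of $\kappa$ on a fixed network, with parameters shared by all nodes. It does not claim that Momentum Tracking is faster for every pair $(\kappa,p)$.

**Comparison with accelerated methods:** With $\nu=\beta$, $\eta\le p^2/(8L)$, and $1-\beta=\sqrt{\eta\mu}$, we have $\tau\le3/(1-\beta)$. The largest such step size gives $O(\sqrt\kappa/p)$. This matches the snapshot method of Song et al. (2021) in rounds, without snapshots or local strong convexity. Methods with Chebyshev mixing remain better in $p$. For large $R$, taking $1-\beta$ of order $(\log R)/R$ gives
$$
\tilde O\!\left(\frac{\sigma^2}{\mu^2NR}+\frac{\kappa\sigma^2}{\mu^2p^3R^3}\right),
$$
which shows a linear speedup in $N$.

## 4 Example

The separation is already visible with two nodes and exact averaging, $W=\frac12\mathbf 1\mathbf 1^\top$. Let $f(x)=Lx^2/4$, and fix any step size with $t=\eta L/2<1/4$.

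**Homogeneous split ($f_1=f_2=f$):** The nonzero eigenvalues of ABm are roots of $(s-1)(s-\beta)+ts$ or $s^2-(\beta-t)s+(\beta-t)$. They lie in the open unit disk for every $\beta\in[0,1)$.

**Heterogeneous split ($f_1=2f$, $f_2=0$):** As $\beta\to1$, the eigenvalue equation of ABm (Lemma 2) tends to
$$
(s-1)^2(s^2-s+1)+t\left[(s-1)^3+s(s^2-s+1)\right]=0 .
$$
Substituting $s=(1+w)/(1-w)$ gives
$$
(12-11t)w^4+8tw^3+(4+2t)w^2+t=0.
$$
The reciprocals of the roots sum to zero, while the roots have a nonzero real sum. Some root therefore has $\operatorname{Re}w>0$, which means $|s|>1$. By continuity, ABm is unstable for all $\beta$ near one.

By Theorem 1(a), Momentum Tracking converges on both splits for every $\beta\in[0,1)$.

## 5 Conclusion

We determined how data heterogeneity affects the rates of two combinations of tracking and momentum. On convex quadratics, Momentum Tracking has the same stability region and, up to an absolute constant, the same worst-case rate as on homogeneous data. ABm differs by a single multiplication by $W$, yet heterogeneity slows it from $\sqrt\kappa$ to $\kappa^{2/3}$. The sharp dependence of ABm on the network remains open.

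## A Notation and Technical Lemmas

We write $a=1-\beta$, $\gamma=\eta/a$, and $Q=I-W$. Matrices carry the inner product $\langle X,X'\rangle=\frac1N\operatorname{tr}(X^*X')$. The matrix $\bar X$ replaces each row of $X$ by the average row, and $X_\perp=X-\bar X$. We call $X$ a *consensus matrix* if $X_\perp=0$.

The symbol $\lesssim$ hides absolute constants, except in Sec. C. By the AM–GM inequality,
$$
\tau=\frac1a+\frac1{\gamma\mu}+\frac{\gamma L}{p^2}\ge\frac{2\sqrt\kappa}p .\tag{4}
$$

**Lemma 1.** *For any gradient sequence $G^r$, the iterates of Eq. (1) satisfy Eq. (2) with $\theta=0$ from round $1$ on. This holds from round $0$, with $Y^0=G^0-aC^0$, if $X^{-1}=X^0$ is a consensus matrix and $U^0=C^0$. Conversely, every trajectory of Eq. (2) with $\theta=0$ is a trajectory of Eq. (1).*

*Proof.* Let $V^r=U^{r+1}-C^r$. Eq. (1) gives $\bar C^r=0$ and
$$
X^{r+1}-WX^r=-\eta V^r,\qquad V^{r+1}=WV^r+U^{r+2}-U^{r+1}.
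$$
Subtracting $\beta$ times the same equations at round $r-1$ gives Eq. (2) with $Y^r=V^r-\beta V^{r-1}$ and $\bar Y^r=\bar G^r$. Under the special initialization, both equations also hold at $r=-1$ with $V^{-1}=0$.

For the converse, define $V^r=(WX^r-X^{r+1})/\eta$, $aU^r=G^r-V^r+WV^{r-1}$, and $C^r=U^{r+1}-V^r$. Eq. (2) gives $U^{r+1}-U^r=V^r-WV^{r-1}$ and $\bar U^r=\bar V^{r-1}$. These imply Eq. (1) and $\bar C^0=0$. ∎

For a quadratic problem, let $A$ apply $\nabla^2f_i$ to row $i$, and let $\bar A$ apply $\nabla^2f$ to every row. Convexity and smoothness give $\|AX\|^2\le L\langle X,AX\rangle$. For an eigenvalue $\lambda$ of $W$, set $\lambda_\theta=(1-\theta)\lambda+\theta$ and
$$
\chi_\lambda(s)=(s-\lambda)\left(s^2-(\lambda+\beta)s+\beta\lambda_\theta\right),\qquad K_\lambda(s)=\frac{\chi_\lambda(s)}{s(s-1)} .
$$
The corresponding functions of $W$ are denoted by $\chi_W(s)$ and $K(s)$. For every $\theta$, we have $K_1(s)=(s-1)(s-\beta)/s$.

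**Lemma 2.** *The number $1$ is not an eigenvalue of the error dynamics of Eq. (2). A number $s\notin\{0,1\}$ is an eigenvalue if and only if $(K(s)+\eta A)X=0$ for some $X\ne0$.*

*Proof.* An eigenvector for $s\ne0$ has the form $(X,X/s,Y)$, where $\bar Y=\overline{AX}$ and
$$
(s-W-\beta+\beta W_\theta/s)X=-\eta Y,\qquad (s-W)Y=(s-1)AX .
$$
In particular, $X\ne0$. For $s\ne1$, the second equation implies the constraint on $\bar Y$, and eliminating $Y$ gives the claim.

For $s=1$, we obtain $QY=0$ and $\eta Y=-(a+\beta\theta)QX$. Hence $Y=0$ and $X$ is a consensus matrix. The constraint gives $\bar AX=0$, which contradicts strong convexity. ∎

## B Proof of Theorem 1

The proof is a positive-real argument, as in classical stability theory. After a Cayley transform, the eigenvalue equation becomes a sum of terms whose real parts have the same sign.

### B.1 Stability Region

Let $s\neq0$ be an eigenvalue and take $X$ from Lemma 2 with $\|X\|=1$. Define
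$$
k=1+\beta,\quad h=\langle X,AX\rangle,\quad v=\langle X,(I-W^2)X\rangle,\quad M=\|(I+W)X\|^2-2\eta h/k .
$$
Note that $v\ge p\|X_\perp\|^2$. The step-size condition in (a) gives $M>0$.

For $\theta=0$, we have $\chi_\lambda(s)=(s-\lambda)^2(s-\beta)$. Since $\langle X,(K(-1)+\eta A)X\rangle=-kM/2$, we have $s\ne-1$. Put $w=(s-1)/(s+1)\neq0$. If $s\ne\beta$, the eigenvalue equation becomes
$$
\frac{(Q+(I+W)w)^2}{w}X+\frac{2\eta(1-w^2)}{a+kw}AX=0 .\tag{5}
$$
We use the identity
$$
\frac{1-w^2}{a+kw}=-\frac wk+\frac a{k^2}+\frac{4\beta}{k^2(a+kw)} .
$$
Taking the inner product of Eq. (5) with $X$ then gives
$$
Mw+\frac{\|QX\|^2}w+2v+2\eta h\left(\frac a{k^2}+\frac{4\beta}{k^2(a+kw)}\right)=0 .\tag{6}
$$

If $|s|\ge1$, then $\operatorname{Re}w\ge0$, and every term has a nonnegative real part. Hence $v=h=0$. But $v=0$ makes $X$ a consensus matrix, for which $h\ge\mu$. This contradiction proves sufficiency in (a).

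If the condition fails, take $f_i=Lx^2/2$ for all $i$. The function $K_{\lambda_N}(s)+\eta L$ is nonnegative at $s=-1$ and tends to $-\infty$ as $s\to-\infty$. It has a root $s\le-1$, so $\varrho\ge1$.

### B.2 Upper Bound

Let $\eta L\le1/4$, so that $1/2\le M\le4$. Write $\omega=|w|$ and $\varepsilon=-\operatorname{Re}w$, which is positive by (a). If $\omega\ge2$, Eq. (6) gives $\omega/2\le\frac12+2+1$. Thus $\omega\le7$ in all cases, and
$$
1-|s|^2=\frac{4\varepsilon}{|1-w|^2}\ge\frac\varepsilon{16}.
$$

It suffices to prove $\varepsilon\gtrsim1/\tau$. We may assume $\varepsilon\le c/\tau$ for a small absolute constant $c\le1/4$. The hidden constants below do not depend on $c$. By Eq. (4), $\varepsilon\le\min\{a,p\}/4$. Therefore,
$$
\frac{a+\omega}5\le|a+kw|\le2(a+\omega),\qquad |1-\lambda+(1+\lambda)w|\ge\frac{1-\lambda}2\quad(\lambda\le\lambda_2).
$$
Define $g=\eta ah/(a+\omega)^2$.

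**Step 1: Disagreement.** Solving Eq. (5) on the eigenspaces with $\lambda\le\lambda_2$ and using $\|AX\|^2\le Lh$, we obtain
$$
\frac{\|QX\|^2}{\omega^2}\lesssim\frac{\eta^2Lh}{p^2(a+\omega)^2}=\frac{\gamma L}{p^2}g\le\tau g .\tag{7}
$$

**Step 2: Dissipation.** The bracket in Eq. (6) has real part at least $a/(16(a+\omega)^2)$. This follows from its second term when $\beta\ge1/2$, and from its first term otherwise. The real part of Eq. (6) therefore gives
$$
2v+g/8\le\varepsilon\left(4+\|QX\|^2/\omega^2\right).
$$
For small $c$, Eq. (7) lets us absorb the last term, so $v+g\lesssim\varepsilon$. In particular, $\|X_\perp\|^2\lesssim\varepsilon/p\le c$, and hence $\|\bar X\|^2\ge1/2$.

**Step 3: Frequency.** Taking absolute values in Eq. (6) and using $a+\omega\le8$ gives
$$
\omega\lesssim\frac{\|QX\|^2}\omega+v+\frac{\eta h}{a+\omega}\lesssim\omega\tau g+v+g\left(1+\frac\omega a\right)\lesssim\varepsilon+c\,\omega .
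$$
Thus $\omega\lesssim\varepsilon\le1/\tau$.

**Step 4: Strong convexity.** We have $\mu/2\le\langle\bar X,A\bar X\rangle\le2h+2L\|QX\|^2/p^2$. Multiplying by $\gamma$ and using the previous steps,
$$
\frac1\tau\le\gamma\mu\lesssim g\left(1+\frac\omega a\right)^2+\omega^2\tau^2g\lesssim g\lesssim\varepsilon .
$$
This proves $T_0(\delta;\eta,\beta)\le C\tau$.

### B.3 Lower Bound and Tuning

Take $f_i(x)=(\mu x_1^2+Lx_2^2)/2$ for all $i$. By Lemma 2, the nonzero roots of
$$
\pi_1(s)=(s-1)(s-\beta)+\eta\mu s,\qquad \pi_2(s)=(s-\lambda_2)^2(s-\beta)+\eta Ls(s-1)
$$
are eigenvalues. If the roots $s_j$ of a polynomial $\pi$ have modulus at most $\varrho<1$, then
$$
\left|\frac{\pi'(1)}{\pi(1)}\right|=\left|\sum_j\frac1{1-s_j}\right|\le\frac{\deg\pi}{1-\varrho}.
$$
Here,
$$
\frac{\pi_1'(1)}{\pi_1(1)}=\frac1{\gamma\mu}+1,\qquad\frac{\pi_2'(1)}{\pi_2(1)}=\frac2p+\frac1a+\frac{\gamma L}{p^2}.
$$
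Adding the two gives $\tau\le5/(1-\varrho)$, which completes (b). Part (c) follows from Eq. (4) and the fact that the stated parameters give $\tau=9\sqrt\kappa/(2p)$. ∎

For Remark 2, the look-ahead replaces the factor $\eta s$ in both polynomials by $\eta((1+\nu)s-\nu)$, which decreases neither ratio. Start from $x^0=(1,0)$ and $U^0=C^0=(0,\phi)$, where $\phi$ is an eigenvector of $W$ for $\lambda_2$. The increments of the first coordinate obey the recurrence of $\pi_1$ with initial values $0,-\eta\mu$. The coefficient of $\phi$ in the second coordinate obeys that of $\pi_2$ with initial values $0,0,\eta a$. These are fundamental solutions, so every nonzero root appears in them.

## C Proof of Theorem 2

In this section, constants may depend on $W$ and $\theta$. For $s$ near $1$, put $z=\sqrt s$ and $u=z-1/z$. This is an invertible change of variable near $u=0$, and
$$
\frac{s-1}s=\frac uz,\qquad K_1(s)=u^2+\frac{au}z,\qquad\operatorname{Re}u=\left(1-\frac1{|s|}\right)\operatorname{Re}z .\tag{8}
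$$
The assumption $\theta>0$ enters through one fact. At $\beta=1$, the matrix $\chi_W(1)=\theta Q^2$ is invertible on the subspace $\{\bar X=0\}$.

### C.1 Instability

If $\eta L\ge4$, then $(s-1)(s-\beta)+\eta Ls$ has a root below $-1$, so a homogeneous problem is already unstable. Assume from now on that $\eta L<4$.

Fix $\phi\in\mathbb R^N$ with zero mean and $\max_i|\phi_i|=1$. Let
$$
f_i(x)=\frac m2\left(1+\frac{\phi_i}2\right)x^2,\qquad m=c_0\delta,
$$
for a small constant $c_0\le1/2$. If $\delta\ge2\mu/c_0$, this problem belongs to $\mathcal Q(\delta)$ and every $f_i$ is $\mu$-strongly convex. Put $t=\eta m<4c_0$.

Let $B$ be the compression of $I+\operatorname{diag}(\phi)/2$ to $\mathbf 1^\perp$. For $X=\mathbf 1+X_\perp$, the equation of Lemma 2 splits into
$$
(K(s)+tB)X_\perp=-\frac t2\phi,\qquad K_1(s)+t+\frac t2\langle\phi,X_\perp\rangle=0 .
$$
Eliminating $X_\perp$ gives
$$
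u^2+t+(a-t^2\psi)\frac uz=0,\qquad\psi=\frac{s^2}4\left\langle\phi,\big(\chi_W(s)+ts(s-1)B\big)^{-1}\phi\right\rangle ,\tag{9}
$$
where the inverse is taken on $\mathbf 1^\perp$. The function $\psi$ is continuous near $(s,t,a)=(1,0,0)$. Its value at that point is $\psi_0=\|Q^\dagger\phi\|^2/(4\theta)>0$. Thus, heterogeneity lowers the friction from $a$ to $a-t^2\psi$.

Suppose that $a\le\psi_0t^2/2$, and rewrite Eq. (9) as
$$
u=\mathrm i\sqrt t+\frac{(t^2\psi-a)\,u}{z\,(u+\mathrm i\sqrt t)} .
$$
On the disk $|u-\mathrm i\sqrt t|\le t$, the right-hand side is continuous and equals
$$
\mathrm i\sqrt t+\tfrac12(\psi_0t^2-a)+o(t^2)\qquad(t\to0),
$$
uniformly in $u$ and $a$. For small $c_0$, it maps the disk into itself and has positive real part. Brouwer's theorem gives a solution with $\operatorname{Re}u>0$, and Eq. (8) gives $|s|>1$. This proves (a) with $c=\psi_0c_0^2/2$.

### C.2 Lower Bound

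Suppose that $T=T_\theta(\delta;\eta,\beta)$ is finite, so that $\eta L<4$. The nonzero roots of $\pi_1$ from Sec. B.3 are eigenvalues for every $\theta$. The product of its two roots is $\beta$, so $T\ge1/a$. The logarithmic derivative gives $T\ge a/(2\eta\mu)$. Multiplying these bounds gives $T^2\ge\kappa/8$.

If $\delta<C\mu$, nothing more is needed. Otherwise, (a) gives $a>c\eta^2\delta^2$, and hence
$$
T^3\ge\frac1a\left(\frac a{2\eta\mu}\right)^2=\frac a{4\eta^2\mu^2}>\frac{c\,\delta^2}{4\mu^2}.
$$

### C.3 Upper Bound

For a small constant $c_1$, choose
$$
\eta=c_1\min\left\{\frac1L,\ \left(\frac\mu{\delta^4}\right)^{1/3}\right\},\qquad a=\sqrt{\eta\mu}.
$$
Then $\eta L\le c_1$, $a\le\sqrt{c_1}$, and $\eta^2\delta^2\le c_1^{3/2}a$. Since $1/a$ has the order claimed in (b), it suffices to show $1-|s|\gtrsim a$ for every eigenvalue $s\neq0$. Below, $o(1)$ refers to $c_1\to0$, uniformly over $\mu$, $L$, $\delta$, and the problem.

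Take $X$ from Lemma 2. Since $K(s)$ is normal, $|K_\lambda(s)|\le\eta L$ for some eigenvalue $\lambda$ of $W$. Thus $s$ is a root of the monic cubic $\chi_\lambda(s)+\xi s(s-1)$ for some $|\xi|\le\eta L$. By continuity of roots, $s=s_0+o(1)$, where
$$
(s_0-\lambda)\left(s_0^2-(1+\lambda)s_0+\lambda_\theta\right)=0 .
$$

There are finitely many such $s_0$, and those with $|s_0|<1$ give $1-|s|\gtrsim1$. For $\lambda<1$ and $\theta<1$, the quadratic factor is positive at $\pm1$ and has constant term in $(0,1)$. Its roots are therefore inside the unit disk. Two cases remain.

**Case 1: $s_0=1$.** On $\{\bar X=0\}$, we have $\|K(s)^{-1}\|\lesssim|s-1|$. Also, $\|(AX)_\perp\|\le\delta\|\bar X\|+L\|X_\perp\|$. Since $\eta L$ is small, the eigenvalue equation gives
$$
\|X_\perp\|\lesssim\eta\delta|s-1|\,\|\bar X\| .
$$
We may thus normalize $\|\bar X\|=1$. Let $m=\langle\bar X,A\bar X\rangle\ge\mu$. We take the inner product of the eigenvalue equation with $\bar X$ and use $|\langle\bar X,AX_\perp\rangle|\le\delta\|X_\perp\|$. This gives
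$$
u^2+\eta m+\tilde au=0,\qquad\tilde a=\frac az+O(\eta^2\delta^2)=a(1+o(1)).
$$

Because $a^2\le\eta m$, we have $\eta m\le|u|^2+2a|u|\le3|u|^2+\eta m/2$. Hence $\eta m\le6|u|^2$. Dividing the equation by $u$ and taking real parts yields
$$
-\operatorname{Re}u=\frac{\operatorname{Re}\tilde a}{1+\eta m/|u|^2}\ge\frac a{14}.
$$
Eq. (8) now gives $1-|s|\gtrsim a$.

**Case 2: $\theta=1$, $\lambda<1$, and $s_0^2-(1+\lambda)s_0+1=0$.** Here $s_0$ is not real. By conjugation, we may assume $\operatorname{Im}s_0>0$. Normalize $\|X\|=1$ and set $h=\langle X,AX\rangle$. Write $X=X_0+X_1$, where $X_0$ is the projection onto the $\lambda$-eigenspace of $W$.

For every eigenvalue $\lambda'\neq\lambda$, at $\beta=1$ we have $\chi_{\lambda'}(s_0)=(s_0-\lambda')(\lambda-\lambda')s_0\ne0$. Hence $\|X_1\|\lesssim\eta\|AX\|=o(1)$, so $X_0\neq0$. Moreover,
$$
|\langle X_1,K(s)X_1\rangle|=\eta|\langle X_1,AX\rangle|\lesssim\eta^2Lh .
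$$
Taking the inner product of the eigenvalue equation with $X$ gives $K_\lambda(s)\|X_0\|^2=-\eta h(1+o(1))$. Equivalently,
$$
\left(s+\frac\beta s-\lambda-\beta\right)\|X_0\|^2=-\eta h\left(\frac{s_0-1}{s_0-\lambda}+o(1)\right).
$$

The fraction on the right has imaginary part $(1-\lambda)\operatorname{Im}s_0/|s_0-\lambda|^2>0$. Comparing imaginary parts gives $(1-\beta/|s|^2)\operatorname{Im}s\le0$. Therefore $|s|^2\le\beta$, and $1-|s|\ge a/2$. ∎

## D Proof of Theorem 3

### D.1 Proof Sketch

At each node, the model is a moving average of an auxiliary sequence $Z$. This is a familiar view of momentum (Ghadimi et al., 2015; Cutkosky, 2019). For Momentum Tracking, $Z$ follows the Gradient Tracking recursion exactly, so we can use its primal–dual form (Nedić et al., 2017; Alghunaim et al., 2021).

The difficulty is that only the average objective is strongly convex. We overcome it by comparing $Z$ with its own average over about $\tau$ rounds, which is much closer to consensus. The comparison plays the role of a multiplier in the sense of Zames & Falb (1968).

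### D.2 Primal–Dual Form

Translate so that $x^\star=0$. Subtract $\nabla f_i(0)$ from the gradients and $\nabla f_i(0)/a$ from $u_i$ and $c_i$. This preserves Eq. (1) and the conditions on the initialization. Define
$$
F(X)=\frac1N\sum_i\big(f_i(x_i)-f_i(0)-\langle\nabla f_i(0),x_i\rangle\big).
$$
This function is nonnegative, convex, and $L$-smooth, and $F(0)=0$. Using $\|\nabla F\|^2\le2LF$, we obtain
$$
\frac\mu2\|\bar X\|^2\le F(\bar X)\le2F(X)+L\|X_\perp\|^2 .\tag{10}
$$

Let $Z^r=(X^r-\beta X^{r-1})/a$. Lemma 1 gives $Z^{r+1}=WZ^r-\gamma Y^r$. Define $P^0=-\eta Q^\dagger C^0$ and $P^{r+1}=P^r+QZ^{r+1}$. Induction gives $\gamma(Y^r-G^r)=Q(P^r+WZ^r)$, and hence
$$
Z^{r+1}=W^2Z^r-QP^r-\gamma G^r,\qquad P^{r+1}=P^r+QZ^{r+1},\qquad X^{r+1}=\beta X^r+aZ^{r+1}.\tag{11}
$$
With $D^r=P^r+WZ_\perp^r$, this implies
$$
D^{r+1}=WD^r-\gamma G_\perp^r,\qquad P^{r+1}=WP^r+QD^{r+1},\qquad Z_\perp^{r+1}=D^{r+1}-P^r.\tag{12}
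$$

**Removing the disagreement noise.** Let $\xi^r$ be the gradient noise. Let $\tilde X^r$ be the response of the linear system (11) to the input $\xi_\perp^r$ from the zero state.

Consider a unit impulse on an eigenmode with $q=1-\lambda\ge p$. By Eq. (12), the responses of $D$ and $P$ have squared $\ell_2$ norms at most $\gamma^2/q$. Those of $Z$ and $X$ are then at most $4\gamma^2/q$. Furthermore, $qZ$ is the increment of $P$, so $qX^r=a(P^r-\hat P^{r-1})$, where $\hat P^r=\beta\hat P^{r-1}+aP^r$. This gives a second bound $4\gamma^2a^2/q^3$ for $X$.

Since the noise is uncorrelated across rounds and nodes,
$$
\mathbb E\|\tilde X^r\|^2\lesssim\Xi:=\frac{\gamma^2\sigma^2a^2}{p(a+p)^2}.
$$

We subtract this response from all variables and keep the same names. Eqs. (11) and (12) then hold with $G^r=g^r+\bar\xi^r$, where
$$
g^r=\nabla F(\hat X^r),\qquad\hat X^r=X^r+\nu(X^r-X^{r-1})+e^r .
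$$
Here $e^r=(1+\nu)\tilde X^r-\nu\tilde X^{r-1}$ is determined before round $r$, and $\mathbb E\|e^r\|^2\lesssim\Xi$.

### D.3 Useful Lemma

Let $\ell_r(X)=F(\hat X^r)+\langle g^r,X-\hat X^r\rangle$. Convexity and smoothness give $\ell_r\le F$ and $\ell_r(0)\le-\|g^r\|^2/(2L)$.

Set $\varphi^r=F(X^{r-1})$ in the first case of Theorem 3, and $\varphi^r=F(X^r)$ in the second. For a consensus matrix $\Omega$, define
$$
\Theta^r(\Omega)=\|Z^r-\Omega\|^2-\tfrac12\|QZ^r\|^2+\|P^r\|^2+\frac{2\gamma}a\varphi^r\ \ge\ \tfrac12\|Z^r-\Omega\|^2 .
$$

**Lemma 3.** *There is a number $n\lesssim\gamma^2\sigma^2/N+\gamma L\Xi/a$ such that, for every consensus matrix $\Omega$ determined before round $r$,*
$$
\mathbb E\Theta^{r+1}(\Omega)\le\mathbb E\left[\Theta^r(\Omega)-2\gamma\varphi^r+2\gamma\ell_r(\Omega)+\frac\gamma{4L}\|g^r\|^2\right]+n .
$$

*Proof.* The shifted sequence $Z-\Omega$ also satisfies the first two equations of (11). Consider a scalar eigenmode with $q=1-\lambda$, and mark the next round by a prime. Direct expansion gives
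$$
-2\gamma Gz'=\left(1-\frac{q^2}2\right)(z'^2-z^2)+P'^2-P^2+\frac{(1+\lambda)^2}4(z'-z)^2+\frac{q(1+3\lambda)}4(z'+z)^2 .
$$
Thus, with $\Delta=Z^{r+1}-Z^r$, the quadratic part of $\Theta$ increases by at most
$$
-2\gamma\langle G^r,Z^{r+1}-\Omega\rangle-\tfrac14\|\Delta\|^2.\tag{13}
$$

In the first case, $\hat X^r=X^r+e^r$, and
$$
\begin{aligned}
\varphi^{r+1}&\le\ell_r(\beta X^{r-1}+aZ^r)+\tfrac L2\|e^r\|^2\\
&\le\beta\varphi^r+a\ell_r(Z^{r+1})+\frac a{8L}\|g^r\|^2+2aL\|\Delta\|^2+\tfrac L2\|e^r\|^2 .
\end{aligned}
$$
In the second case, $X^{r+1}-\hat X^r=a\Delta-e^r$, and
$$
\varphi^{r+1}\le\beta\varphi^r+a\ell_r(Z^{r+1})+La^2\|\Delta\|^2+L\|e^r\|^2 .
$$

Multiply the relevant inequality by $2\gamma/a$ and add Eq. (13). The step-size condition makes the coefficient of $\|\Delta\|^2$ nonpositive. Also, $\ell_r(Z^{r+1})-\langle g^r,Z^{r+1}-\Omega\rangle=\ell_r(\Omega)$. Finally, $Z^{r+1}+\gamma\bar\xi^r$ is determined before round $r$, so
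$$
-2\gamma\,\mathbb E\langle\bar\xi^r,Z^{r+1}-\Omega\rangle=2\gamma^2\mathbb E\|\bar\xi^r\|^2\le2\gamma^2\sigma^2/N.\qquad∎
$$

### D.4 Main Proof

Let $b=1/\tau\le\min\{a,p\}$ and $\rho=1-cb$. The absolute constant $c\le1/2$ is chosen at the end, and until then the hidden constants do not depend on it.

For a nonnegative sequence $\alpha^r$, write $\alpha^+$ for the sequence $\alpha^{r+1}$, and define $S[\alpha]=\sum_{r=0}^{R-1}\rho^{R-1-r}\mathbb E\alpha^r$. Then
$$
S[\alpha^+]=\mathbb E\alpha^R+\rho S[\alpha]-\rho^R\mathbb E\alpha^0 .\tag{14}
$$
Consequently, if $\alpha^{r+1}\le(1-k)\alpha^r+\iota^r$ with $b\le k\le1$ and $\iota^r\ge0$, then
$$
S[\alpha]+S[\alpha^+]\lesssim\frac{\rho^R\mathbb E\alpha^0+S[\iota]}k.\tag{15}
$$

Write $\Theta^r=\Theta^r(0)$ and
$$
\mathcal B=\rho^R\mathbb E\Theta^0+cb\,S[\Theta]+\frac n{cb}.
$$
Lemma 3 with $\Omega=0$ and Eq. (14) give
$$
\mathbb E\Theta^R+2\gamma S[\varphi]+\frac{3\gamma}{4L}S[\|g\|^2]\le\mathcal B .\tag{16}
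$$
In particular, $\gamma S[F(X)]\lesssim\mathcal B$ for both definitions of $\varphi$. We now show that $S[\Theta]\lesssim\tau\mathcal B$.

**Step 1: Disagreement.** By Eq. (12) and convexity,
$$
\|D^{r+1}\|^2\le(1-p)\|D^r\|^2+\gamma^2\|g^r\|^2/p.
$$
On each eigenmode with $q\ge p$, we also have $|P^{r+1}|^2\le(1-q)|P^r|^2+q|D^{r+1}|^2$. Applying Eq. (15) to both recursions, and then using $Z_\perp^{r+1}=D^{r+1}-P^r$ and $Z^0_\perp=0$, we obtain
$$
S[\|P\|^2]+S[\|Z_\perp\|^2]\lesssim\left(\frac1p+\frac{\gamma L}{p^2}\right)\mathcal B\lesssim\tau\mathcal B .
$$

**Step 2: The slow average.** Define $H^0=(b/a)X^0$ and $H^{r+1}=(1-b)H^r+bZ^{r+1}$. Induction using Eq. (11) gives two representations:
$$
\begin{aligned}
H^r&=\tfrac baX^r+\left(1-\tfrac ba\right)E^r, & E^{r+1}&=(1-b)E^r+bX^r, & E^0&=0,\\
QH^r&=b(P^r-J^r), & J^{r+1}&=(1-b)J^r+bP^r, & J^0&=P^0 .
\end{aligned}
$$
The first representation, convexity of $F$, and Eq. (15) give $\gamma S[F(H)]\lesssim\gamma S[F(X)]\lesssim\mathcal B$. The second representation, Step 1, and Eq. (15) give
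$$
\gamma L\,S[\|H_\perp\|^2]\lesssim\frac{\gamma L}{p^2}\,b^2\tau\mathcal B\le\mathcal B .
$$
Eq. (10) now yields
$$
\gamma S[F(\bar H)]\lesssim\mathcal B,\qquad S[\|\bar H\|^2]\lesssim\frac{\mathcal B}{\gamma\mu}\le\tau\mathcal B.\tag{17}
$$

**Step 3: Fluctuation around the slow average.** Let $\tilde\Theta^r=\Theta^r(\bar H^r)$ and $\alpha^r=\|\bar Z^r-\bar H^r\|^2$. Since $\bar Z^{r+1}-\bar H^{r+1}=(1-b)(\bar Z^{r+1}-\bar H^r)$, we have
$$
\tilde\Theta^{r+1}+b\alpha^{r+1}\le\Theta^{r+1}(\bar H^r).
$$
Apply Lemma 3 with $\Omega=\bar H^r$, and use $\ell_r\le F$ and Eq. (14). This gives
$$
bS[\alpha^+]\le\rho^R\mathbb E\tilde\Theta^0+cb\,S[\tilde\Theta]+2\gamma S[F(\bar H)]+\frac\gamma{4L}S[\|g\|^2]+\frac n{cb}.
$$
We have $\tilde\Theta^r\le2\Theta^r+2\|\bar H^r\|^2$ and $\alpha^0\le\tilde\Theta^0\le\Theta^0$. By Eqs. (16) and (17), the right-hand side is $\lesssim\mathcal B$. Hence $S[\alpha]\lesssim\tau\mathcal B$ by Eq. (14). Together with Eq. (17), this gives $S[\|\bar Z\|^2]\lesssim\tau\mathcal B$.

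**Step 4: Conclusion.** Eq. (16) also gives $(2\gamma/a)S[\varphi]\le\tau\mathcal B$. Combining this with Steps 1 and 3, we obtain $S[\Theta]\le C_1\tau\mathcal B$ for an absolute constant $C_1\ge1$. Choose $c=1/(2C_1)$. Then $cb\,S[\Theta]\le\mathcal B/2$, and for every $R$,
$$
\mathbb E\|Z^R\|^2\le2\mathcal B\lesssim\rho^R\mathbb E\Theta^0+\tau n\lesssim\rho^RM_0+\tau n .
$$

We have $X^R=\beta^RX^0+\sum_{r=1}^Ra\beta^{R-r}Z^r$ and $\rho-\beta\ge a/2$. Jensen's inequality therefore gives the same bound for $\mathbb E\|X^R\|^2$. Adding back $\tilde X^R$ contributes $O(\Xi)$, and $\Xi\le\tau\gamma L\Xi/a$. Substituting the values of $n$ and $\Xi$ proves the theorem. ∎
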